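# A Projection Proof of the Equivalence Theorem for Minimax-MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the minimax Markov Decision Process (minimax-MDP) of Chen, Chen, and Zhou (2025), in which a scalar inventory must be kept within limits set by an adversarial environment. Their main theorem says that a feasible policy exists exactly when a family of *future-imposed conditions* holds. We give a short, self-contained proof. The conditions say that certain intervals are nonempty. We propose any admissible order and move the resulting inventory level to the nearest point of the next interval. The inventory constraints then hold by construction, and one chain of inequalities verifies the action constraints. The proof needs no auxiliary bound, no subproblems, and no backward induction. It covers arbitrary state spaces and recovers the explicit policy of the original paper.

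## 1. Introduction

Many learning-augmented problems ask for irrevocable decisions while a forecast is still improving. A typical example is hiring for a future demand that is known only through shrinking prediction intervals (Feng et al. 2025). Chen et al. (2025) model such problems as minimax-MDPs, in which a target regret or competitive ratio becomes a constraint on a scalar inventory. Their Theorem 1 characterizes when the constraints can be met against every adversary. Their three applications and their phase reduction theorem all rest on it.

In this paper, we give a simpler proof of that theorem. Necessity is a telescoping sum, as it is in the original paper. Our contribution concerns sufficiency, where the original proof does most of its work.

### 1.1. Our Contributions

**A proof by projection.** To prove sufficiency, Chen et al. (2025) introduce an auxiliary lower bound $\tilde L$, defined by a minimization over earlier periods and states. They establish its properties in separate claims, and then analyze a greedy policy by backward induction over a family of truncated minimax-MDPs. We know of no other proof of the theorem.

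Two changes remove this machinery (Section 4). First, the lower bound in the statement of the theorem already satisfies the one-step inequality that they prove for $\tilde L$, so no auxiliary bound is needed. Second, we *define* the next inventory level as a projection onto the interval between the two future-imposed bounds, so no invariant has to be propagated. What remains is to check that the step is admissible, and this is Eq. (6). Table 1 compares the two proofs.

**Table 1.** The two proofs of the equivalence theorem.

| | Chen et al. (2025) | This paper |
|---|---|---|
| Supporting statements | 3 lemmas, 3 observations, 3 claims, 1 proposition | 1 lemma, 1 observation |
| Bounds beyond those in the theorem | $\tilde L$ | None |
| Sufficiency argument | Backward induction and three two-case analyses | One chain of inequalities |
| Policies proved feasible | The greedy policy | The projection of any admissible rule, including the greedy policy |

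**Application: repairing suggested orders.** The proof allows any admissible proposal, so the proposal may come from a learning algorithm. In Section 5, we show that projection makes such advice feasible, with a total change no larger than that of any feasible policy.

## 2. Related Works

**Ordering with refining predictions.** Feng et al. (2025) study staffing under adversarial prediction intervals. In their single-pool case, the optimal policy hires greedily up to a cap. The general model, the future-imposed conditions, the equivalence theorem, and the greedy policy in Corollary 1 are due to Chen et al. (2025). Our Lemma 1 merges their Lemmas 1 and 2 and uses the same argument. Our Observation 1 is a two-sided variant of their Observations 2 and 3. We prove both here and use no outside result.

**Reachability and safe sets.** The standard approach to keeping a state inside prescribed sets is the backward recursion of Bertsekas and Rhodes (1971); see Zou et al. (2018) for safe sets in energy storage. The closest argument we know is Proposition 1 of Meunier and Sossou Edou (2026), for a different scalar inventory model with additive disturbances. Their backward induction shows that an interval of admissible actions meets an interval of safe actions, and Eq. (6) rests on endpoint comparisons of the same kind. Path bounds also allow backtrack-free solutions of difference constraints (Dechter et al. 1991).

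Backward recursion could be adapted to the present theorem. One would justify the recursion for the safe sets, match their endpoints with the future-imposed bounds, and track empty sets separately, because the bounds need not describe the safe sets of an infeasible instance (Remark 2). In comparison, our proof never defines or computes a safe set.

**Projection onto moving sets.** Repeated projection is an old device. It appears in the catching-up algorithm of Moreau (1977) and in the lazy capacity provisioning of Lin et al. (2013). Its optimality for convex body chasing (Friedman and Linial 1993) on the line is folklore, and Section 5 adapts that argument. Our use of it in Section 4 is different: we show that projecting onto the future-imposed intervals respects the action constraints.

## 3. The Minimax-MDP Framework

We recall the model of Chen et al. (2025). Write $[T]=\{1,\dots,T\}$.

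**Definition 1.** A *minimax-MDP* consists of the following data.

1. A horizon $T$, environment state sets $S_1,\dots,S_T$, and an initial state $s_1\in S_1$.
2. A nonempty set of successors $F_t(s)\subseteq S_{t+1}$ for each $t\in[T-1]$ and $s\in S_t$.
3. Real action bounds $U_t(s)\le V_t(s)$ for each $t\in[T-1]$ and $s\in S_t$.
4. Inventory bounds $L_t(s)\in\mathbb R\cup\{-\infty\}$ and $R_t(s)\in\mathbb R\cup\{+\infty\}$ for each $t\in[T]$ and $s\in S_t$, with $L_1(s_1)=R_1(s_1)=0$.

A sequence of states at consecutive times is *compatible* if each state after the first is a successor of the one before. An *environment trajectory* is a compatible sequence $(s_1,\dots,s_T)$ from the initial state. Since successor sets are nonempty, every shorter compatible sequence from $s_1$ extends to an environment trajectory.

A *policy* $\pi$ is a sequence of maps $\pi_t:S_t\times\mathbb R\to\mathbb R$, $t\in[T-1]$. Along an environment trajectory, it produces actions and inventory levels by
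$$
x_1=0,\qquad a_t=\pi_t(s_t,x_t),\qquad x_{t+1}=x_t+a_t .
$$

**The Feasible Policy Problem.** A policy is *feasible* if, along every environment trajectory,
$$
U_t(s_t)\le a_t\le V_t(s_t)\qquad\text{for all } t\in[T-1], \tag{1}
$$
$$
L_t(s_t)\le x_t\le R_t(s_t)\qquad\text{for all } t\in[T]. \tag{2}
$$

> *Which minimax-MDPs have a feasible policy, and how is one constructed?*

**Remark 1.** The assumption $U_t\le V_t$ is implicit in the original definition and is invoked in the original proof. Infinite inventory bounds occur in the original applications. We write $\inf$ and $\sup$ in place of $\min$ and $\max$, so no extremum has to be attained.

## 4. Solving the Minimax-MDPs

### 4.1. Additional Notations

*Continuations.* To treat the first period like the others, add a dummy state $s_0$ with $F_0(s_0)=\{s_1\}$. For $t\in[T]$, a *continuation* of a state $s_{t-1}$ is a sequence $(s'_t,\dots,s'_\beta)$, with $t\le\beta\le T$, such that $(s_{t-1},s'_t,\dots,s'_\beta)$ is compatible.

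*Abbreviations.* When an environment trajectory is fixed, $U_t,V_t,L_t,R_t$ without an argument denote their values at $s_t$. Empty sums are zero, and $[\ell,r]$ denotes the set of real numbers $x$ with $\ell\le x\le r$.

### 4.2. Future-imposed Inventory Level Bounds

For $t\in[T]$, define
$$
\ell_t(s_{t-1})=\sup\Big\{L_\beta(s'_\beta)-\sum_{i=t}^{\beta-1}V_i(s'_i)\Big\},\qquad
r_t(s_{t-1})=\inf\Big\{R_\beta(s'_\beta)-\sum_{i=t}^{\beta-1}U_i(s'_i)\Big\}, \tag{3}
$$
where both extrema range over all continuations of $s_{t-1}$, of all lengths. Along a fixed environment trajectory, we write simply $\ell_t$ and $r_t$.

These are the bounds of Chen et al. (2025). Indeed, expanding their definitions gives, for $t\ge2$,
$$
R_{\star\leadsto t-1\to[t]}(s_{t-1})
=\min_{s'_t\in F_{t-1}(s_{t-1})}\ \min_{\beta\ge t}\ \min_{s'_\beta}\Big\{R_\beta(s'_\beta)-\max\sum_{i=t}^{\beta-1}U_i(s'_i)\Big\}.
$$
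Here $s'_\beta$ ranges over the states reachable from $s'_t$, and the maximum is over compatible sequences joining the two. The minus sign turns this maximum into a minimum, and the four minima together range over all continuations. Hence the expression equals $r_t(s_{t-1})$. In the same way, their $L_{\star\leadsto t-1\to[t]}(s_{t-1})$ equals $\ell_t(s_{t-1})$, and their first-period bounds $R_{\star\leadsto1}(s_1)$ and $L_{\star\leadsto1}(s_1)$ equal $r_1(s_0)$ and $\ell_1(s_0)$.

**Lemma 1 (Future-imposed inventory bounds).** *Under a feasible policy, $\ell_t\le x_t\le r_t$ for all $t\in[T]$ along every environment trajectory.*

*Proof.* The level $x_t$ is determined by $s_0,\dots,s_{t-1}$. Follow these states by any continuation $(s'_t,\dots,s'_\beta)$ of $s_{t-1}$, and extend the result to time $T$. On this trajectory, the policy produces actions $a'_i$ and levels $x'_i$ with $x'_t=x_t$. By Eqs. (1) and (2),
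$$
L_\beta(s'_\beta)-\sum_{i=t}^{\beta-1}V_i(s'_i)\ \le\ x'_\beta-\sum_{i=t}^{\beta-1}a'_i\ \le\ R_\beta(s'_\beta)-\sum_{i=t}^{\beta-1}U_i(s'_i).
$$
The middle term is $x_t$. Take the supremum on the left and the infimum on the right. ∎

**Observation 1.** *Along every environment trajectory,*
$$
L_t\le\ell_t\quad\text{and}\quad r_t\le R_t\qquad(t\in[T]), \tag{4}
$$
$$
\ell_{t+1}\le\ell_t+V_t\quad\text{and}\quad r_t+U_t\le r_{t+1}\qquad(t\in[T-1]). \tag{5}
$$

*Proof.* The one-term sequence $(s_t)$ is a continuation of $s_{t-1}$, which gives Eq. (4). Placing $s_t$ in front of any continuation of $s_t$ yields a continuation of $s_{t-1}$, and lowers the two expressions in braces in Eq. (3) by $V_t$ and $U_t$, respectively. Thus $\ell_t\ge\ell_{t+1}-V_t$ and $r_t\le r_{t+1}-U_t$. ∎

### 4.3. Future-imposed Conditions and the Main Equivalence Theorem

**Definition 2 (Future-imposed conditions).** The *future-imposed conditions* hold if $\ell_t\le r_t$ for all $t\in[T]$ along every environment trajectory.

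A state is reachable from $s_1$ exactly when it lies on an environment trajectory. By Section 4.2, this is therefore Definition 3 of Chen et al. (2025), including its separate condition for $t=1$.

**Theorem 1 (Chen et al. 2025, Theorem 1).** *A minimax-MDP has a feasible policy if and only if the future-imposed conditions hold.*

*Proof.* Necessity is immediate from Lemma 1. For sufficiency, assume the conditions. By Eq. (4), $0=L_1\le\ell_1\le r_1\le R_1=0$, so $\ell_1=r_1=0=x_1$. Eq. (5) then rules out $\ell_t=+\infty$ and $r_t=-\infty$. Hence each $[\ell_t,r_t]$ is a nonempty closed interval along every environment trajectory.

At time $t$, propose any order $b_t\in[U_t,V_t]$, for example $b_t=V_t$. Put $y_t=x_t+b_t$, and order so that
$$
x_{t+1}\ \text{ is the point of }\ [\ell_{t+1},r_{t+1}]\ \text{ nearest to }\ y_t .
$$
This interval depends only on $s_t$. The rule is therefore a policy whenever $b_t$ is a function of $(s_t,x_t)$; at unreachable states, let it order $0$.

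Fix an environment trajectory. By construction and Eq. (4), $x_t\in[\ell_t,r_t]\subseteq[L_t,R_t]$ for every $t$. This is Eq. (2). Moreover,
$$
x_t+U_t\ \le\ \min\{y_t,\,r_{t+1}\}\ \le\ x_{t+1}\ \le\ \max\{y_t,\,\ell_{t+1}\}\ \le\ x_t+V_t . \tag{6}
$$
The inner inequalities hold because projection lowers a point only as far as $r_{t+1}$ and raises it only as far as $\ell_{t+1}$. The outer inequalities follow from $U_t\le b_t\le V_t$, from $\ell_t\le x_t\le r_t$, and from Eq. (5). Subtracting $x_t$ in Eq. (6) gives Eq. (1). ∎

The two extreme proposals give explicit policies. The first is Corollary 1 of Chen et al. (2025). The second is the mirror image that they suggest without proof.

**Corollary 1 (Feasible policies).** *Under the future-imposed conditions, each of the following rules, applied at the reachable states, is a feasible policy:*
$$
\pi_t(s,x)=\min\{V_t(s),\,r_{t+1}(s)-x\},\qquad\qquad
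\pi_t(s,x)=\max\{U_t(s),\,\ell_{t+1}(s)-x\}.
$$

*Proof.* If $b_t=V_t$, then $y_t\ge\ell_{t+1}$ by Eq. (6), so the projection is $\min\{y_t,r_{t+1}\}$. If $b_t=U_t$, then $y_t\le r_{t+1}$, so the projection is $\max\{y_t,\ell_{t+1}\}$. ∎

**Remark 2.** When the conditions fail, $[\ell_t,r_t]$ need not be the set of levels from which the remaining constraints can be met. Take $T=3$ and actions in $[-1,1]$. Let the only state at time $2$ have no inventory constraint, and give it two successors, requiring $x_3=1$ and $x_3=-1$, respectively. Then $[\ell_2,r_2]=\{0\}$, although no level at time $2$ is safe. The conditions detect this at time $3$, where $\ell_3=1>-1=r_3$.

**Remark 3.** No step above starts from the last period. The same proof therefore gives Theorem 1 and Corollary 1 for $T=\infty$, with infinite environment trajectories and finite continuations in Eq. (3).

## 5. Application: Repairing Suggested Orders

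Suppose that a learning algorithm suggests an order $b_t\in[U_t,V_t]$ in each period, using any information available to it. Eq. (6) does not depend on how $b_t$ was chosen. Under the future-imposed conditions, the projected orders $a_t$ therefore satisfy all constraints. They also stay as close to the suggestions as the orders of any feasible policy.

**Proposition 1.** *Assume the future-imposed conditions. Fix an environment trajectory and suggestions $b_t\in[U_t,V_t]$. Let $a_t^*$ be the orders of any feasible policy on that trajectory. Then*
$$
\sum_{t=1}^{T-1}|a_t-b_t|\ \le\ \sum_{t=1}^{T-1}|a^*_t-b_t| .
$$

*Proof.* Let $x_t^*$ be the inventory levels of the feasible policy. By Lemma 1, $x^*_{t+1}\in[\ell_{t+1},r_{t+1}]$, so the projection $x_{t+1}$ lies between $y_t$ and $x^*_{t+1}$. Since $x_{t+1}-y_t=a_t-b_t$, we have
$$
|a_t-b_t|+|x_{t+1}-x^*_{t+1}|\ =\ |y_t-x^*_{t+1}|\ \le\ |x_t-x^*_t|+|a^*_t-b_t| .
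$$
Sum over $t$ and use $x_1=x_1^*=0$. ∎

Taking $b_t=a_t^*$ shows that projection leaves the orders of a feasible policy unchanged. Thus the construction in Theorem 1 produces every feasible policy, up to its values at pairs $(s,x)$ that it never visits.

## 6. Conclusion and Future Directions

The future-imposed lower bound rises by at most the largest admissible order, and the upper bound rises by at least the smallest. Projection onto the interval between them therefore never requires an inadmissible order, and the equivalence theorem follows. Eq. (6) uses the order of the real line. It would be interesting to identify multi-item constraint systems for which a suitable projection has the same property.

## References

Bertsekas DP, Rhodes IB (1971) On the minimax reachability of target sets and target tubes. *Automatica* 7:233–247.

Chen X, Chen Y, Zhou Y (2025) A minimax-MDP framework with future-imposed conditions for learning-augmented problems. arXiv:2505.00973.

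Dechter R, Meiri I, Pearl J (1991) Temporal constraint networks. *Artificial Intelligence* 49:61–95.

Feng Y, Manshadi V, Niazadeh R, Neyshabouri S (2025) Robust dynamic staffing with predictions. arXiv:2510.16663.

Friedman J, Linial N (1993) On convex body chasing. *Discrete & Computational Geometry* 9:293–321.

Lin M, Wierman A, Andrew LLH, Thereska E (2013) Dynamic right-sizing for power-proportional data centers. *IEEE/ACM Transactions on Networking* 21(5):1378–1391.

Meunier F, Sossou Edou R (2026) Optimal inventory trading under exogenous random interventions. arXiv:2612.02195.

Moreau JJ (1977) Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations* 26(3):347–374.

Zou Y, Lin X, Aliprantis D, Chen M (2018) Robust multi-stage power grid operations with energy storage. *Proceedings of IEEE INFOCOM 2018*.
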